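\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{On the Random Coding Analysis\\ of Superposed Wyner-Ziv Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Cappellari proposed to replace the nested codes of Wyner-Ziv coding by the sum of two independent random codes. He gave a rate region for this scheme under Hamming distortion, when the source is uniform side information plus independent noise on a finite group. We give a short and complete proof of that region. For the encoder, we discard codewords of one code until their distortion sets are almost disjoint, and then add up the sizes of these sets. For the decoder, we note that deleting an unselected codeword does not change the message. On the edge of the region where the other code operates exactly at capacity, a unique typical codeword need not exist, and we decode the first one. The Wyner-Ziv bound follows for the doubly symmetric binary source, with time-sharing. The same two steps give it for the Gaussian source, when the powers of the codes are large enough.
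\end{abstract}

\section{Introduction}
A source must often be compressed for a decoder that holds correlated data which the encoder cannot see. The best rate was determined by Slepian and Wolf for lossless reconstruction \cite{sw}, and by Wyner and Ziv under a distortion constraint \cite{wz}. The classical proofs divide a random code into bins, and structured versions obtain the bins from a pair of nested linear or lattice codes \cite{zse}.

Nesting ties the design of one code to that of the other. For the dirty paper channel, Bennatan et al.~showed that the sum of two \emph{independent} codes can be used instead \cite{bbcs}. Cappellari carried this \emph{superposition} approach over to the Wyner-Ziv problem \cite{cap}. His main result is a rate region, given by one theorem for the encoder and one for the decoder. The rate conditions are found in \cite{cap} by counting, and their sufficiency is referred to the textbook coding theorems. Two dependencies prevent a literal use of the textbook arguments: the sums of codewords are not mutually independent, and the codeword to be decoded is selected by looking at the codebook.

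In this paper we prove both theorems for the random codes of \cite{cap} and for deterministic typicality searches. Each dependency is removed by throwing codewords away. Apart from the sizes of type classes and the law of large numbers, the two proofs use only Markov's inequality and the union bound. They need no variance computation over pairs of codewords, no change of measure, and no estimate of the law of the codebook given the encoder's choice. We also settle the case of equality in the decoder theorem, where the decoding rule of \cite{cap} needs a small repair.

Section \ref{s:review} recalls how such dependencies have been treated before. Section \ref{s:main} contains the proofs, followed by the binary and Gaussian cases. Section \ref{s:issues} says what the proofs require of an implementation, and Section \ref{s:concl} concludes.

\section{Covering and Packing with Dependent Codewords}\label{s:review}
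Finding a suitable pair of words in two independent codebooks is a \emph{mutual covering} problem. The classical solution bounds the variance of the number of suitable pairs \cite{egvdm}; weighted counts and Talagrand's inequality give sharper bounds \cite{lyv}. The argument closest to ours is that of Liu, Cuff and Verd\'u \cite{lcv}. Like them, we condition on one codebook and probe the set that it covers with a noisy codeword. They bound the probability of this set by a change of measure to the mixture of all the noisy codewords. We keep so few codewords that their contributions hardly overlap, and simply count. The idea of deriving a covering statement from a packing statement is itself old; see the treatment of rate-distortion theory in \cite{ck}.

Decoding a codeword whose index depends on the codebook is also the difficulty of \emph{hybrid coding}. Lapidoth and Tinguely treat the Gaussian case geometrically \cite{lt}. Minero, Lim and Kim bound the conditional law of an unselected codeword given the selection \cite[Lemma 1]{mlk}. We replace that lemma by a leave-one-out step, a familiar device in other fields (see, e.g., \cite{gw}).

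Other approaches change the scheme. Likelihood coders randomize the selection and are analyzed by Jensen's inequality \cite{yag} or by soft covering \cite{scp}. The Poisson matching lemma \cite{la} gives a very short proof of the general Wyner-Ziv theorem, but its codebook is a Poisson process with independent bin labels, which is not a sum of two codes. Our use of a common search order at the two terminals is in the spirit of \cite{la}.

\section{Analysis of the Superposition Scheme}\label{s:main}
Let $\mathcal{G}$ be a group with $2^l$ elements, $l\geq1$, written additively but not necessarily commutative. The source is memoryless, with
\begin{equation}
X=Y+Z\;,\nonumber
\end{equation}
where the side information $Y$ is uniform and $Z\sim p$ is independent of $Y$. Hence $Z$ is also independent of $X$. For $0\leq D\leq1$, let $d$ give mass $1-D$ to zero and $D/(2^l-1)$ to every other element. Write $r\ast d$ for the law of the sum of independent variables with laws $r$ and $d$, and put
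\begin{equation}
R_\mathcal{U}(D)=l-H(d)\;,\qquad C_{p\ast d}=l-H(p\ast d)\;.\nonumber
\end{equation}
Logarithms are binary, $x,y,z$ denote blocks of length $n$, and all limits are for $n\to\infty$.

The codes are $\mathcal{C}_0=(a_1,\dots,a_{M_0})$ and $\mathcal{C}_1=(b_1,\dots,b_{M_1})$, where $M_i=\lceil2^{nR_i}\rceil$ and $R_i\geq0$. Their letters are drawn independently of each other and of the source, uniformly for $\mathcal{C}_0$ and from an arbitrary law $q$ for $\mathcal{C}_1$. Probabilities include this random choice.

We first fix the typical sets. Let $\delta=n^{-1/3}$. Let $B$ consist of the words with at most $nD$ nonzero letters whose type is within $\delta$ of $d$ in every entry. This set is invariant under permutations of the coordinates, and $B=-B$. For large $n$ it is not empty: use each nonzero letter $\lfloor nD/(2^l-1)\rfloor$ times. For $r\in\{p,q\}$, let $F_r$ consist of the words whose type is within $2\delta$ of $r\ast d$ in every entry.

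If $w\in B$ and $s$ has i.i.d.~letters of law $r$, the frequency of a letter $g$ in $s+w$ is an average of $n$ independent indicators, with mean within $\delta$ of $(r\ast d)(g)$. By Chebyshev's inequality,
\begin{equation}
\Pr[s+w\notin F_r]\leq\frac{2^l}{4n\delta^2}\triangleq\epsilon_n\to0\;.\label{e:lln}
\end{equation}
There are at most $(n+1)^{2^l}$ types, and the class of a type $\pi$ has between $(n+1)^{-2^l}2^{nH(\pi)}$ and $2^{nH(\pi)}$ words \cite[Theorems 11.1.1 and 11.1.3]{ct}. By continuity of entropy,
\begin{equation}
|B|=2^{nH(d)+o(n)}\;,\qquad |T|=2^{nH(r\ast d)+o(n)}\;,\label{e:size}
\end{equation}
uniformly when $T$ is $F_r$ or a type class contained in $F_r$.

The encoder scans the pairs $(i,j)$ by increasing $i$ and, for each $i$, by increasing $j$. It stops at the first \emph{match}, i.e.~the first pair $(I,J)$ such that
\begin{equation}
a_I+b_J=x+\hat z\quad\mbox{with }\hat z\in B\;,\nonumber
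\end{equation}
and sends $J$. The word $a_I+b_J$ then differs from $x$ in at most $nD$ places. If there is no match, an \emph{encoder error} occurs and $J=1$ is sent.

\begin{theorem}\label{t:enc}
Suppose that
\begin{equation}
R_0>l-H(q\ast d)\;,\qquad R_0+R_1>R_\mathcal{U}(D)\;.\label{e:enc}
\end{equation}
Then the encoder error probability tends to zero.
\end{theorem}

\emph{Proof}: By (\ref{e:enc}) we can choose $\kappa$ with
\begin{equation}
l-R_0<\kappa<\min\{H(q\ast d),\,R_1+H(d)\}\;.\nonumber
\end{equation}
Put $K=2^{n\kappa}$ and consider only the first $m=\lceil K/|B|\rceil$ words of $\mathcal{C}_1$; by (\ref{e:size}), $m\leq M_1$ for large $n$. Let $S_j=\bigcup_{k\leq j}(b_k+B)$, with $S_0=\emptyset$. For $j\leq m$, the set $S_{j-1}$ has fewer than $K$ elements and is independent of $b_j$.

Let $w$ be uniform on $B$ and independent of the codes. The law of $b_j+w$ is permutation invariant, so it gives mass at most $1/|T|$ to each word of a type class $T$. By (\ref{e:lln}) and (\ref{e:size}),
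\begin{equation}
\Pr[b_j+w\in S_{j-1}]\leq\epsilon_n+K2^{-nH(q\ast d)+o(n)}\triangleq\eta_n\to0\;.\nonumber
\end{equation}
The left side is the expected fraction of $b_j+B$ that lies in $S_{j-1}$. Summing over $j$, the nonnegative variable $m|B|-|S_m|$ has mean at most $\eta_nm|B|$. By Markov's inequality, $|S_m|\geq m|B|/2\geq K/2$ with probability at least $1-2\eta_n$.

Since $B=-B$, there is a match as soon as some $-a_i+x$ lies in $S_m$. These $M_0$ words are uniform, mutually independent, and independent of $S_m$. The error probability is therefore at most
\begin{equation}
2\eta_n+\exp\left(-M_0K2^{-nl}/2\right)\;,\nonumber
\end{equation}
which tends to zero because $R_0+\kappa>l$.\hfill$\square$

\medskip
The decoder knows $y$ and $J$. It calls $i$ a \emph{candidate} if
\begin{equation}
a_i+b_J\in y+F_p\;,\nonumber
\end{equation}
and outputs $\hat x=a_i+b_J$ for the first candidate, or $\hat x=y$ if there is none.\footnote{Both searches test only a difference, whereas \cite{cap} speaks of joint typicality. This makes no asymptotic difference. Adding a fixed word to the left of $y$ and of all the $a_i$ preserves their joint law and does not change $I,J,z,\hat z$. So, given a match and given $(z,\hat z)$, each of $x$ and $a_I$ is uniform. The pairs $(x,\hat z)$ and $(a_I,z+\hat z)$ therefore pass the further tests of joint typicality, except with vanishing probability, and further tests cannot create a new match or candidate.} A \emph{decoder error} occurs if the encoder has found a match but $I$ is not the first candidate.

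\begin{theorem}\label{t:dec}
If $R_0<C_{p\ast d}$, the decoder error probability tends to zero, and so does the probability that there is a match and a candidate other than $I$. If $R_0=C_{p\ast d}$ and (\ref{e:enc}) holds, the decoder error probability still tends to zero.
\end{theorem}

\emph{Proof}: When there is a match, $a_I+b_J=y+z+\hat z$. The word $\hat z\in B$ is determined by $x$ and the codes, and $z$ is independent of these. By (\ref{e:lln}), the probability that there is a match and $I$ is not a candidate is at most $\epsilon_n$.

Now fix $k$, and let $J_k$ be the index that would be sent if $a_k$ were deleted from $\mathcal{C}_0$. If the first match has $I\neq k$, it is still the first match after the deletion, so $J_k=J$. Moreover, $a_k$ is uniform and independent of $(y,b_{J_k})$. Thus
\begin{align}
&\Pr[\mbox{a match exists, $I\neq k$, $k$ is a candidate}]\nonumber\\
&\qquad\leq\Pr[a_k\in y+F_p-b_{J_k}]=|F_p|2^{-nl}\;.\label{e:del}
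\end{align}
Summing over $k$, the probability that there is a match and the set of candidates is not $\{I\}$ is at most
\begin{equation}
\epsilon_n+M_0|F_p|2^{-nl}=\epsilon_n+2^{n(R_0-C_{p\ast d})+o(n)}\;.\label{e:dec}
\end{equation}
This proves the first assertion.

If $R_0=C_{p\ast d}$, choose $R_0'<R_0$ that still satisfies (\ref{e:enc}). By what has been proved, the scheme using only the first $\lceil2^{nR_0'}\rceil$ words of $\mathcal{C}_0$ makes neither error, with probability tending to one. In that event both searches of the full scheme stop within these words and make the same decisions.\hfill$\square$

\medskip
Both errors therefore vanish on the whole region of \cite{cap}, defined by (\ref{e:enc}) and $R_0\leq C_{p\ast d}$. There the expected distortion per letter is at most $D+o(1)$, and by averaging the same holds for some fixed pair of codes. If $H(q\ast d)>H(p\ast d)$, the choice $R_0=C_{p\ast d}$ allows every transmission rate
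\begin{equation}
R_1>H(p\ast d)-H(d)\;.\label{e:rate}
\end{equation}

The decoder of \cite{cap} asks for a \emph{unique} typical codeword. Theorem \ref{t:dec} justifies this below capacity, but at equality uniqueness can fail.\footnote{It can be retained, without assuming (\ref{e:enc}), if the rate is only required to converge to $C_{p\ast d}$. Take $M_0=\max\{1,\lfloor2^{nl}/(n|F_p|)\rfloor\}$. Then either there is no second codeword, or the left side of (\ref{e:dec}) is at most $\epsilon_n+1/n$.} For example, let $\mathcal{G}=GF(2)^2$ and $D=0$, let $q$ be uniform, and let $p$ be uniform on a subgroup of order two. The rates $R_0=C_{p\ast d}=1$ and $R_1=3$ satisfy (\ref{e:enc}). With probability tending to one, $\mathcal{C}_1$ contains $-a_1+x$, so that $I=1$ and the other $2^n-1$ words of $\mathcal{C}_0$ are never examined by the encoder. By (\ref{e:lln}), $|F_p|\geq(1-\epsilon_n)2^n$. Each of those words is then, independently, a candidate different from $a_1$ with probability at least $(1-o(1))2^{-n}$. Uniqueness fails with probability at least $1-1/e-o(1)$.

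\subsection{Binary Sources}
Let $\mathcal{G}=GF(2)$, and identify each law with its probability of a one. Assume $0\leq D\leq p<1/2$. Every $q\in(p,1/2]$ has $H(q\ast D)>H(p\ast D)$, so (\ref{e:rate}) allows all rates above
\begin{equation}
R_1^\ast=H(p\ast D)-H(D)\;.\nonumber
\end{equation}
The Wyner-Ziv function is the lower convex envelope of this curve and the point with rate $0$ and distortion $p$ \cite{wz}. That point is attained by $\hat x=y$, so time-sharing gives the whole function.

\subsection{Gaussian Sources}
Now let $Y\sim\mathcal{N}(0,P_Y)$ and $Z\sim\mathcal{N}(0,P_Z)$ be independent, let $X=Y+Z$, and use squared error. We assume $0<D<P_Z$, since $\hat x=y$ suffices for $D\geq P_Z$. As in \cite{cap}, the letters of $\mathcal{C}_0$ and $\mathcal{C}_1$ are $\mathcal{N}(0,P_0)$ and $\mathcal{N}(0,Q)$, the terminals share an independent dither $u$ with i.i.d.~$\mathcal{N}(0,D)$ letters, and $\beta=\sqrt{1-D/P_Z}$.

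In this subsection $|\cdot|$ applied to a set is its volume, and balls are centered at zero. Put $h(P)=\frac12\log(2\pi eP)$. By Stirling's formula, a ball of squared radius $nP+o(n)$ has volume $2^{nh(P)+o(n)}$. Let $B$ and $F$ be the balls of squared radii $nD$ and $nP_Z+5n^{2/3}$. Since $Z$ is now correlated with $X$, we also need
\begin{equation}
B_x=\{w\in B:\ |\langle w,x\rangle|\leq n^{2/3}\}\;.\nonumber
\end{equation}
The encoder takes the first pair with
\begin{equation}
\hat z=a_I+b_J-\beta x-u\in B_x\;.\nonumber
\end{equation}
The decoder takes the first $i$ with
\begin{equation}
f=a_i+b_J-\beta y-u\in F\nonumber
\end{equation}
and outputs $\hat x=y+\beta f$, with $f=0$ if there is no such $i$. The two errors are defined as before.

\begin{theorem}\label{t:gauss}
Suppose that $Q+D>P_Z$ and $R_1>\frac12\log(P_Z/D)$. For every sufficiently large $P_0$ there is a rate $R_0$ for which both error probabilities tend to zero and $E\|\hat x-x\|^2/n\leq D+o(1)$.
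\end{theorem}

\emph{Proof}: The hypotheses allow us to choose
\begin{equation}
h(P_Z)<\kappa<\min\{h(Q+D),\,R_1+h(D)\}\;.\nonumber
\end{equation}
Let $\Lambda$ be the ball of squared radius $nL$, where $L=P_Y+P_Z+Q+D$. Put $\lambda=\frac12\log(2\pi P_0)$ and $\tau=(2L/P_0)\log e$. The density of $a_i$ is at most $2^{-n\lambda}$ everywhere, and at least $2^{-n(\lambda+\tau)}$ on $2\Lambda$. For large $P_0$ there is an $R_0>0$ with
\begin{equation}
\lambda+\tau-\kappa<R_0<\lambda-h(P_Z)\;.\label{e:R0}
\end{equation}

Consider the encoder. With probability tending to one, $x$ and $t=\beta x+u$ lie in $\Lambda$. Fix such values; the estimates below are uniform in them. As before, let $K=2^{n\kappa}$ and $m=\lceil K/|B|\rceil$, so that $m\leq M_1$ for large $n$. Put $S_j=\Lambda\cap\bigcup_{k\leq j}(b_k+B_x)$. For $j\leq m$, an independent $w$ uniform on $B$, and $v=b_j+w$,
\begin{align}
1-\frac{E|S_j\setminus S_{j-1}|}{|B|}&\leq\Pr[w\notin B_x]+\Pr[v\notin\Lambda]\nonumber\\
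&\quad+\Pr[v\in S_{j-1}]\;.\nonumber
\end{align}
The first term vanishes because $E\langle w,x\rangle^2\leq D\|x\|^2\leq nDL$. Next, $\|b_j\|^2/n\to Q$ and $\|w\|^2/n\to D$ in probability, while $E\langle b_j,w\rangle^2\leq nQD$. So with probability tending to one $v$ lies in a shell $\|v\|^2=n(Q+D)+o(n)$, and the second term vanishes too.

The density of $w$ is at most $2^{o(n)}$ times the i.i.d.~$\mathcal{N}(0,D)$ density, because the latter is at least $2^{-nh(D)}$ on $B$. By convolution, the density of $v$ is at most $2^{o(n)}$ times the i.i.d.~$\mathcal{N}(0,Q+D)$ density, and hence at most $2^{-nh(Q+D)+o(n)}$ on the shell. As $S_{j-1}$ is independent of $v$ and $|S_{j-1}|<K$, the third term vanishes.

Markov's inequality again gives $|S_m|\geq K/2$ with probability tending to one. There is a match if some $t-a_i$ lies in $S_m\subset\Lambda$. By (\ref{e:R0}), the encoder error probability is at most
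\begin{equation}
o(1)+\exp\left(-M_0K2^{-n(\lambda+\tau)}/2\right)\to0\;.\nonumber
\end{equation}

Consider the decoder. Deleting $a_k$ as in (\ref{e:del}) shows that a match and a candidate other than $I$ occur with probability at most $M_0|F|2^{-n\lambda}$, which vanishes by (\ref{e:R0}). For the index $I$ we have $f=\beta z+\hat z$. Write $z=\rho x+z'$, with $\rho=P_Z/(P_Y+P_Z)\leq1$. The word $z'$ has i.i.d.~centered Gaussian letters of variance at most $P_Z$, and is independent of $x$, $u$ and the codes. Given these and a match, $\langle z',\hat z\rangle$ has mean zero and variance at most $nDP_Z$. Therefore, with probability tending to one,
\begin{equation}
|\langle z,\hat z\rangle|\leq2n^{2/3}\;,\qquad\|z\|^2\leq nP_Z+n^{2/3}\;.\nonumber
\end{equation}
Since $\beta^2P_Z+D=P_Z$ and $\beta^2D+(1-\beta^2)^2P_Z=D$, expanding the squares gives
\begin{align}
\|\beta z+\hat z\|^2&\leq nP_Z+5n^{2/3}\;,\nonumber\\
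\|\beta\hat z-(1-\beta^2)z\|^2&\leq nD+5n^{2/3}\;.\nonumber
\end{align}
The first line says that $I$ is a candidate. The second bounds $\|\hat x-x\|^2$ when $I$ is decoded.

Finally, $\hat x-x=\beta f-z$ with $f\in F$ in all cases, so $\|\hat x-x\|^2/n$ has a bounded second moment. By the Cauchy-Schwarz inequality, the exceptional events contribute $o(1)$ to its mean.\hfill$\square$

\medskip
The threshold $\frac12\log(P_Z/D)$ in Theorem \ref{t:gauss} is the Gaussian Wyner-Ziv function \cite{wyner}.

\section{Implementation Issues}\label{s:issues}
On a finite group, the proofs show how little is asked of $\mathcal{C}_1$. If this code is fixed and $\mathcal{C}_0$ is random, the encoder error probability is exactly
\begin{equation}
\left(1-|\mathcal{C}_1+B|\,2^{-nl}\right)^{M_0}\;,\nonumber
\end{equation}
and (\ref{e:dec}) holds unchanged. A structured code may thus be used for $\mathcal{C}_1$, provided that the translates of $B$ by its words have a large enough union.

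There is also some freedom in the search. The bound (\ref{e:dec}) requires only that deleting an unselected word of $\mathcal{C}_0$ leaves the selection unchanged. It therefore holds if the encoder takes the match of least distortion, with ties broken by a fixed order. It also holds for a uniformly random match, which is the first match in an independent random order. All these searches are exhaustive. We do not address the problem, raised in \cite{cap}, of quantizing efficiently over a good channel code.

\section{Conclusion}\label{s:concl}
We proved the rate region of \cite{cap} from two observations. A suitably short part of $\mathcal{C}_1$ has almost disjoint distortion sets, whose union is large enough for $\mathcal{C}_0$ to hit. An unselected word of $\mathcal{C}_0$ can be deleted without changing the message, so the usual union bound applies to it. Decoding the first candidate covers the edge $R_0=C_{p\ast d}$. The same observations give the Wyner-Ziv bound for the doubly symmetric binary source, with time-sharing, and for the Gaussian source, with $Q+D>P_Z$ and $P_0$ large.

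\end{document}
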